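# The Exact Exponent of the $\ell_2$ Error in Noisy Sparsity Pattern Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-sparse vector in $\mathbb R^p$ is observed through $m$ linear measurements in white Gaussian noise, and the ordered positions of its nonzero entries are to be estimated with small mean squared error. Hormati, Karbasi, Mohajer and Vetterli bounded this error from below for unbiased estimators and from above for the maximum likelihood estimator. The exponents of their bounds are 9 dB apart.

We determine the optimal exponent. Let $\mathcal E=m\theta_{\min}^2/\sigma^2$, where $\theta_{\min}$ bounds the nonzero magnitudes from below and $\sigma^2$ is the noise variance. For every $k\le p/2$, every deterministic or random matrix with squared column norms at most $m$, and every estimator, we prove that a worst-case error below one must be at least $kp^3e^{-\mathcal E/4}$, up to lower-order terms in the exponent. Maximum likelihood attains this value on near-isometric matrices. As a consequence, we obtain the number of measurements needed for reliable $\ell_2$-norm support recovery with its exact constant, whenever that number is large compared with $k+\log p$. In this range no matrix improves on the Gaussian ensemble.

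## I. Introduction

In many applications of compressed sensing, the indices of a sparse signal are physical quantities such as delays or frequencies. An estimated index close to the true one is then much better than a distant one. To capture this, Hormati, Karbasi, Mohajer and Vetterli [1] proposed to list the support in increasing order and to measure the squared Euclidean distance between the true and estimated lists.

They derived a Hammersley–Chapman–Robbins (HCR) lower bound on this error and an upper bound for the maximum likelihood estimator (MLE). For orthogonal columns of squared norm $m$, the exponents are $\mathcal E$ and, at best, $\mathcal E/8$. This leaves open the true exponent, the effect of the number of competing supports, and the performance of biased estimators. It also leaves open whether a matrix adapted to the ordering of the indices can outperform a random one.

Our main result, Theorem 2, states that the worst-case mean squared error $R$ of any estimator, for any matrix with squared column norms at most $m$, satisfies
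$$R\ge\min\{X,\sqrt X\},\qquad X=kp^3\exp\Big(-\frac{\mathcal E}{4}-C\sqrt{\mathcal E}-C(\log p)^{2/3}\Big).$$
The leading factors are those of a union bound. There are about $kp$ ways to move one index, a move can cost about $p^2$, and for orthogonal columns each move has probability about $e^{-\mathcal E/4}$. The difficulty is that correlated columns make these error events overlap. We show that any overlap large enough to matter would itself produce a large error at a shorter distance scale.

We then show that the MLE attains the bound. With $\gamma=\theta_{\min}^2/\sigma^2$, the resulting threshold for the number of measurements is
$$m^*=\max\left\{\frac{4\log(kp^3)}{\gamma},\ \frac{2\log\binom pk}{\log(1+k\gamma)}\right\}.\tag{1}$$
No matrix obeying the norm constraint permits reliable recovery from $(1-\varepsilon)m^*$ measurements. Gaussian matrices permit it from $(1+\varepsilon)m^*$ measurements when $m^*\gg k+\log p$.

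Section II reviews related results and Section III fixes the model. Section IV contains the lower bounds and the necessary condition. Section V analyzes the MLE and gives the sufficient condition. The lemmas are proved in the Appendix.

## II. Previous Work

For Gaussian matrices, [1] gives the necessary condition $m\ge\max\{k,\gamma^{-1}\log(p-k)\}$. It also shows that order $k\log(p/k)$ measurements suffice when $\gamma$ exceeds a constant.

Most other work concerns the probability of exact recovery. Its scaling laws were established in [2]–[6], and sharp constants in particular regimes appear in [7], [8]. The second term of (1) is the familiar information-theoretic necessary condition, as in [4]. For orthogonal columns, the energy threshold for exact recovery is asymptotically $2(\sqrt{\log p}+\sqrt{\log k})^2$ [9]. Our threshold $4\log(kp^3)$ is larger by a factor between 2 and 6, so a converse for exact recovery cannot yield it. For arbitrary matrices, Rahnama Rad [5] bounded the pairwise error probability of the MLE with exponent constant $(3-2\sqrt2)/2\approx0.086$. Lemma 3 sharpens his Chernoff calculation to a constant between $1/8$ and $1/4$.

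The closest converse comes from parameter modulation. Burnashev [10] proved that one parameter in $[0,1]$, sent with energy $\mathcal E$ in unit white Gaussian noise, has optimal mean squared error $e^{-(1+o(1))\mathcal E/6}$. This corresponds to the threshold $12\log p$ at $k=1$, and that constant should be credited to him. Converse bounds for two superimposed parameters are given in [11]. To our knowledge, the sharp bound for a growing number of superimposed positions is new.

Several of our tools have precedents. Reducing estimation to binary tests goes back to Ziv and Zakai [12]. The comparison in Lemma 2 is an approximate form of the entropic Kneser–Poulsen theorem of Aishwarya and Li [13], and we derive it from the identity of Guo, Shamai and Verdú [14]. The decorrelation step in Theorem 2 is a linear version of the conditioning argument used in [15].

## III. Problem Statement

Let $1\le k\le p/2$ and $[p]=\{1,\dots,p\}$. Let $\mathcal C$ be the set of $\theta\in\mathbb R^p$ with exactly $k$ nonzero entries, each of magnitude at least $\theta_{\min}$. The vector $s(\theta)$ lists their positions in increasing order, and we also regard it as a set. We observe
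$$y=\Phi\theta+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_m).$$
The matrix $\Phi$, with columns $\phi_1,\dots,\phi_p$, is known to the estimator. It may be deterministic, or random and independent of $\xi$. Where indicated, we impose
$$\|\phi_j\|^2\le m\quad\text{for all }j.\tag{2}$$

An estimator is any measurable function $\hat s(y,\Phi)$ with values in $\mathbb R^k$. Its error at a given signal and its worst-case error are
$$r(\theta,\Phi)=\mathbb E_\xi\|\hat s-s(\theta)\|^2,\qquad R=\sup_{\theta\in\mathcal C}\mathbb E_\Phi\, r(\theta,\Phi).$$
Recovery is *reliable* if $R\to0$ as $p\to\infty$, where $k$, $m$ and $\theta_{\min}$ may depend on $p$. We write
$$\gamma=\theta_{\min}^2/\sigma^2,\qquad \mathcal E=m\gamma,\qquad \Lambda=(\log p)^{2/3}.$$
Logarithms are natural, $\log_+t=\log\max\{1,t\}$, and $C$ denotes an absolute constant that may change between occurrences. The orthogonal projection onto the span of the columns indexed by $s$ is $P_s$.

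*Remark:* Allowing bias is essential, because for a fixed matrix no estimator is exactly unbiased on $\mathcal C$. Suppose one were, and fix a support $s$. The convex function
$$\theta\mapsto\int\|\hat s(y)\|\,e^{(2\langle y,\Phi\theta\rangle-\|y\|^2)/2\sigma^2}dy$$
is finite on the members of $\mathcal C$ with support $s$. It is therefore finite on their convex hull, which is a whole coordinate subspace. The mean of $\hat s$ is then real analytic on that subspace. It equals $s$ on an open subset, and hence at $\theta=0$. This cannot hold for two different supports.

## IV. A Lower Bound for All Estimators

Fix $\Phi$ and a family of $N$ signals $\theta_u$, each with exactly $k$ nonzero entries. Put
$$x_u=\Phi\theta_u/\sigma,\qquad D_{uv}=\|x_u-x_v\|,\qquad L_{uv}=\|s(\theta_u)-s(\theta_v)\|^2.$$
Confusion between $u$ and $v$ is caused mainly by observations that resemble a noisy version of the midpoint $(x_u+x_v)/2$. If different midpoints can be told apart, the corresponding errors add up.

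To make this precise, define the *equivocation* of a finite family of points $(z_a)$ as the supremum of $H(A\mid z_A+Z)$ over all distributions of the index $A$. Here $Z$ is an independent standard Gaussian vector.

**Lemma 1.** *Let $\Gamma$ be a symmetric set of ordered pairs $(u,v)$ with $L_{uv}>0$. Suppose that for each $u$, the neighbors $\{v:(u,v)\in\Gamma\}$ can be split into at most $Q$ classes, in each of which the midpoints $(x_u+x_v)/2$ have equivocation at most $h$. Then every estimator satisfies*
$$\max_u r(\theta_u,\Phi)\ge\frac{e^{-2h}}{4QN}\sum_{(u,v)\in\Gamma}L_{uv}\,e^{-(D_{uv}+2)^2/8}.$$

*Proof:* See Appendix A. ∎

**Lemma 2.** *Let $b\ge0$, and let the points $z_{ij}$, indexed by a subset of $[p]^2$, satisfy*
$$\|z_{ij}-z_{i'j'}\|^2\ge4\log_+|i-i'|+4\log_+|j-j'|-b.$$
*Then their equivocation is at most $b/4+C\Lambda$.*

*Proof:* See Appendix B. ∎

A small squared error forces exactly the separation that Lemma 2 requires. Suppose that $\theta_u$ and $\theta_v$ both have error at most $q^2$, and that $L_{uv}\ge q^2\Delta^2$ for some $0\le\Delta\le p$. We claim that
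$$D_{uv}^2/4\ge4\log_+\Delta-C\Lambda.\tag{3}$$
This is immediate if $\Delta\le1$ or $D_{uv}^2\ge16\log p$. Otherwise, Lemma 1 with $N=2$, $Q=1$ and $h=0$ gives $(D_{uv}+2)^2\ge16\log\Delta-8\log4$. Since $D_{uv}\le4\sqrt{\log p}\le C\Lambda$, the claim follows.

### A. Performance Lower Bound

The first theorem is a counterpart of the HCR bound of [1] for a given matrix. It allows bias, reduces the exponent from $D^2$ to essentially $D^2/8$, and sums over the competitors instead of selecting one.

**Theorem 1.** *Let $\Phi$ be any matrix. Suppose that, for some $t\le k$, the $t$-th support positions of $\theta_1,\dots,\theta_N$ are distinct. Then every estimator satisfies*
$$\max_u r(\theta_u,\Phi)\ge\min\{X,X^{2/3}\},\qquad X=\frac{e^{-C\Lambda}}{N}\sum_{u\ne v}L_{uv}\,e^{-(D_{uv}+2)^2/8}.$$

*Proof:* We may assume that the maximum is finite. Take $\tau>\max_u r(\theta_u,\Phi)$ and $q=\lceil\sqrt\tau\rceil$. Let $n_v$ be the $t$-th position of $\theta_v$, and let $\Gamma$ contain all pairs of distinct signals.

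Split the neighbors $v$ of each $u$ according to $n_v\bmod q$, and give $v$ the label $(1,\lceil n_v/q\rceil)$. Within a class, the second coordinates of the labels of $v$ and $v'$ differ by $\Delta=|n_v-n_{v'}|/q$, and $L_{vv'}\ge q^2\Delta^2$. The corresponding midpoints are at squared distance $D_{vv'}^2/4$. By (3) and Lemma 2, each class has equivocation at most $C\Lambda$.

Lemma 1 with $Q=q\le2\max\{1,\sqrt\tau\}$ now gives $\max\{\tau,\tau^{3/2}\}\ge X$. Let $\tau$ decrease to the maximum error. ∎

Theorem 1 handles at most $p$ competitors. The sharp bound needs about $kp$ of them, so both the removed index and the inserted index must be identifiable from a noisy midpoint. For a general matrix, the two interfere with each other. We use the unknown amplitudes to cancel this interference.

**Theorem 2.** *Let $\Phi$ be deterministic or random and satisfy (2). Then every estimator satisfies*
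$$R\ge\min\{X,\sqrt X\},\qquad X=kp^3\exp\big(-\mathcal E/4-C\sqrt{\mathcal E}-C\Lambda\big).$$

*Proof:* Rescale so that $\sigma=\theta_{\min}=1$ and $\|\phi_j\|^2\le\mathcal E$. We may assume $R<\infty$. We may also assume $\mathcal E\ge1$, at the cost of changing $C$. In this proof, $a\gtrsim b$ means $a\ge b\,e^{-C\sqrt{\mathcal E}-C\Lambda}$.

Fix $\tau>100R$ and $q=\lceil\sqrt\tau\rceil$. Call $\theta$ *good* if $\theta\in\mathcal C$ and $r(\theta,\Phi)\le\tau$. By Markov's inequality, a member of $\mathcal C$ drawn independently of $\Phi$ is good with probability at least $0.99$. It suffices to prove
$$q^2\tau\gtrsim kp^3e^{-\mathcal E/4},\tag{4}$$
because $q^2\tau\le4\max\{\tau,\tau^2\}$ and we can then let $\tau$ decrease to $100R$.

*Step 1: The bound without the factor $k$.* For $1\le j\le p-k+1$, let $\theta_j$ have an independent random sign at position $j$, ones in the last $k-1$ positions, and zeros elsewhere. For $j\ne j'$, with probability at least $0.48$, both signals are good and $D_{jj'}^2\le2\mathcal E$. Also
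$$\sum_{j,j'}L_{jj'}=\sum_{j,j'}(j-j')^2\ge p^4/128.$$
Hence, for some realization, the sum in Theorem 1 over the good signals is $\gtrsim p^4e^{-\mathcal E/4}$. There are at most $p$ such signals, so
$$q\tau\gtrsim p^3e^{-\mathcal E/4}.\tag{5}$$
This proves (4) for bounded $p$. From now on, $p$ exceeds a large absolute constant.

*Step 2: Positions with gaps at every scale.* Let $n=\lceil(\log p)^{1/3}\rceil$ and $B=\lfloor\frac12(p/2)^{1/n}\rfloor\ge8$. Define
$$\mathcal K=\Big\{1+\sum_{l=0}^{n-1}2d_l(2B)^l:\ d_l\in\{0,\dots,B-1\}\Big\}\subset[1,p/2].$$
Its size is $K=B^n\ge4^{-n}p/2\gtrsim p$, and $\log(2B)\le\Lambda$.

Let $j<j'$ belong to $\mathcal K$, and let $l$ be the highest level at which their digits differ. Between them lie $(2B)^l$ consecutive integers outside $\mathcal K$. These are obtained from $j$ by changing the digit $2d_l$ to $2d_l+1$ and letting the lower base-$2B$ digits vary freely.

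Suppose that two supports $s,s'$ avoid $[1,p/2]\setminus\mathcal K$ and differ only by replacing $j$ with $j'$. They have different numbers of elements to the left of this gap, so some coordinate of the ordered support crosses it. Thus
$$\|s-s'\|\ge(2B)^l\ge\frac{|j-j'|}{2B}.\tag{6}$$

Put $w=\lfloor\min\{k,K\}/2\rfloor$, so that $w+1\gtrsim k$. If $w<16\mathcal E^2$, then $1\gtrsim k$ and (5) implies (4). We may therefore assume that
$$\kappa=\lfloor w/(16\mathcal E^2)\rfloor\ge1,$$
and then $\kappa\gtrsim k$.

*Step 3: Decorrelating the columns.* Order $\mathcal K$ uniformly at random as $i_1,\dots,i_K$, independently of $\Phi$. Let $\psi_j^{(t)}$ be the component of $\phi_j$ orthogonal to $\phi_{i_1},\dots,\phi_{i_t}$. For $0\le t<w$,
$$\|\psi^{(t)}_{i_K}\|^2-\|\psi^{(t+1)}_{i_K}\|^2\ge\langle\psi^{(t)}_{i_{t+1}},\psi^{(t)}_{i_K}\rangle^2/\mathcal E.$$
The left sides sum to at most $\mathcal E$. Hence there is a nonrandom $t<w$ for which the squared inner product has expectation at most $\mathcal E^2/w$.

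Set $W=\{i_1,\dots,i_t\}$, $\mathcal K'=\mathcal K\setminus W$ and $\psi_j=\psi_j^{(t)}$. Then $K'=|\mathcal K'|\ge K/2+1$. For a uniformly chosen pair of distinct $i,j\in\mathcal K'$,
$$\Pr\big(|\langle\psi_i,\psi_j\rangle|>1\big)\le\mathcal E^2/w,\tag{7}$$
where the probability also includes $\Phi$ and $W$.

*Step 4: The test signals.* Let $M\ge1$, and let $\omega$ be uniform on $[M,2M]^t$, independently of everything else. For $u\subset\mathcal K'$ with $|u|\in\{1,\kappa\}$, define $\theta_u$ as follows:

- It equals $1$ on $u$ and on the last $k-t-|u|$ positions of $[p]$. This number is nonnegative, and these positions exceed $p/2$.
- On $W$ it equals $\omega-b_u$, where $b_u=\Phi_W^+\sum_{i\in u}\phi_i$ and $\Phi_W^+$ is the pseudoinverse of the submatrix indexed by $W$.
- It vanishes elsewhere.

The shift $b_u$ cancels the components of the $\phi_i$ in the span of $\Phi_W$. Consequently,
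$$\Phi\theta_u=\sum_{i\in u}\psi_i+\text{a vector that depends on }u\text{ only through }|u|.\tag{8}$$
Without the shift, $\theta_u$ would be a member of $\mathcal C$ independent of $\Phi$. Given $\Phi$, $W$ and $u$, the shift changes the law of $\omega$ by at most $\min\{1,\|b_u\|_1/M\}$ in total variation. There are finitely many pairs $(W,u)$. By dominated convergence, we can fix $M$ so that, for each of them, $\theta_u$ is good with probability at least $0.98$.

*Step 5: Counting the pairs.* Choose uniformly a $\kappa$-subset $u$ of $\mathcal K'$, an index $i\in u$ and an index $j\in\mathcal K'\setminus u$. Put $v=(u\setminus\{i\})\cup\{j\}$. Include $(u,v)$ in $\Gamma$ if the following hold:

- (a) The digits of $i$ and $j$ at level $n-1$ differ.
- (b) $|\langle\psi_j,\psi_a\rangle|\le1$ for all $a\in u$, and $|\langle\psi_i,\psi_a\rangle|\le1$ for all $a\in v$.
- (c) The signals $\theta_u,\theta_v,\theta_{\{i\}},\theta_{\{j\}}$ are good.

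These conditions are symmetric in $u$ and $v$. Condition (a) fails with probability at most $(K/B)/(K'-1)\le1/4$. By (7), condition (b) fails with probability at most $2\kappa\mathcal E^2/w\le1/8$. Condition (c) fails with probability at most $0.08$.

We can therefore fix a realization of $(\Phi,W,\omega)$ for which at least half of the triples $(u,i,j)$ qualify. The number $N$ of $\kappa$-subsets $u$ with $\theta_u$ good is at most $\binom{K'}{\kappa}$, so
$$|\Gamma|/N\ge\kappa(K'-\kappa)/2\gtrsim kp.\tag{9}$$
By (a), (b), (6) and (8), every pair in $\Gamma$ satisfies
$$L_{uv}\ge(2B)^{2(n-1)}\gtrsim p^2,\qquad D_{uv}^2\le2\mathcal E+2.\tag{10}$$

*Step 6: Separating the midpoints.* Consider two neighbors of $u$, obtained by the moves $i\to j$ and $i'\to j'$. By (8) and (b), the squared distance between their midpoints is
$$\tfrac14\|(\psi_j-\psi_{j'})-(\psi_i-\psi_{i'})\|^2\ge\tfrac14\|\psi_i-\psi_{i'}\|^2+\tfrac14\|\psi_j-\psi_{j'}\|^2-2.$$
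Apply (3) and (6) to the good signals $\theta_{\{i\}},\theta_{\{i'\}}$, and then to $\theta_{\{j\}},\theta_{\{j'\}}$. Since $\log(2B)\le\Lambda$, the right side is at least
$$4\log_+\frac{|i-i'|}q+4\log_+\frac{|j-j'|}q-C\Lambda.$$
Split the neighbors into $q^2$ classes according to $(i\bmod q,\ j\bmod q)$, and label them by $(\lceil i/q\rceil,\lceil j/q\rceil)$. By Lemma 2, each class has equivocation at most $C\Lambda$. Lemma 1, together with (9) and (10), gives (4). ∎

### B. Necessary Conditions

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $m\le(1-\varepsilon)m^*$. Then reliable recovery is impossible for every sequence of deterministic or random matrices satisfying (2). If $m^*/\log p\to\infty$, it is also impossible for matrices with i.i.d. $\mathcal N(0,1)$ entries.*

*Proof:* Passing to a subsequence, we may assume that the same term attains the maximum in (1) for all $p$. If it is the first term, then $X\ge(kp^3)^{\varepsilon-o(1)}$ in Theorem 2, so $R\to\infty$.

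If it is the second term, we use the standard Fano argument. Draw the support uniformly, and give its entries independent uniform values in $\{\pm\theta_{\min}\}$. Given $\Phi$, the mean of $\|\Phi\theta\|^2$ is at most $km\theta_{\min}^2$. Hence $I(\theta;y\mid\Phi)\le\frac m2\log(1+k\gamma)$. Rounding $\hat s$ to the nearest support fails with probability at most $4R$. Fano's inequality gives $4R\ge\varepsilon-o(1)$.

For Gaussian matrices we may take $m=\lfloor(1-\varepsilon)m^*\rfloor$, since an estimator can ignore rows. As $m/\log p\to\infty$, all squared column norms are at most $(1+\varepsilon)m$ with probability tending to one. Conditioning on this event multiplies $R$ by at most $1+o(1)$. Rescaling then gives (2), with $\gamma$ replaced by $(1+\varepsilon)\gamma$. This lowers $m^*$ by at most a factor $1+\varepsilon$, so the first part applies with $\varepsilon^2$ in place of $\varepsilon$. ∎

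## V. Achievability of the Lower Bound

We use the same estimator as [1]:
$$\hat s_{\rm ML}=\arg\min_{|s'|=k}\|y-P_{s'}y\|.$$
It requires neither $\theta_{\min}$ nor $\sigma$. Denote its worst-case error by $R_{\rm ML}$.

### A. MLE Performance

Let $s=s(\theta)$ and $x=\Phi\theta$. For a competing support $s'$, put $T=s\cap s'$ and $\ell=|s\setminus s'|$. The number of competitors with a given $\ell$ is $\binom k\ell\binom{p-k}\ell\le(kp)^\ell/\ell!$. Each satisfies
$$\|s-s'\|^2\le p\|s-s'\|_1=p\sum_{t=1}^p\big||s\cap[t]|-|s'\cap[t]|\big|\le\ell p^2.\tag{11}$$
Let $\mathcal A$ and $\mathcal B$ be the ranges of $P_s-P_T$ and $P_{s'}-P_T$.

**Lemma 3.** *Suppose that the columns indexed by $s\cup s'$ are linearly independent. Let $c\in(0,1]$ satisfy $\langle a,b\rangle\le c$ for all unit vectors $a\in\mathcal A$ and $b\in\mathcal B$. Then*
$$\Pr(\hat s_{\rm ML}=s')\le\Big(\frac4{3c}\Big)^{\ell/2}\exp\Big(-\frac{\|x-P_{s'}x\|^2}{4(1+c)\sigma^2}\Big).$$

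*Proof:* See Appendix C. ∎

The choice $c=1$ is always allowed. It gives the limiting exponent of [1] without the hypothesis, used there, that $\|x-P_{s'}x\|^2>4m\sigma^2$.

**Theorem 4.** *Suppose that, for some $\delta\in(0,1)$ and all vectors $a$ with at most $2k$ nonzero entries,*
$$(1-\delta)m\|a\|^2\le\|\Phi a\|^2\le(1+\delta)m\|a\|^2.\tag{12}$$
*Then*
$$R_{\rm ML}\le p^2ze^z,\qquad z=\sqrt{2/\delta}\;kp\,\exp\Big(-\frac{1-\delta}{1+\delta}\cdot\frac{\mathcal E}4\Big).$$

*Proof:* By (12), $\|x-P_{s'}x\|^2\ge(1-\delta)m\ell\theta_{\min}^2$. Minimizing over the coefficients on $T$ shows that $(I-P_T)\Phi$ also satisfies (12) on vectors supported in $s\triangle s'$.

Unit vectors $a\in\mathcal A$ and $b\in\mathcal B$ are images under this matrix of vectors supported in $s\setminus s'$ and $s'\setminus s$. The sum and difference of those two vectors have equal norms. Therefore
$$\frac{1+\langle a,b\rangle}{1-\langle a,b\rangle}=\frac{\|a+b\|^2}{\|a-b\|^2}\le\frac{1+\delta}{1-\delta}.$$
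Lemma 3 thus applies with $c=\delta$, and gives $\Pr(\hat s_{\rm ML}=s')\le(z/kp)^\ell$. By (11), the error is at most $p^2\sum_{\ell\ge1}\ell z^\ell/\ell!=p^2ze^z$. ∎

**Corollary 1.** *Let $R^*$ be the infimum of $R$ over all estimators and all matrices satisfying (2), and suppose that $\mathcal E\ge4\log(kp^3)$. If $p\to\infty$ and $m/(k\log(p/k))\to\infty$, then*
$$R^*=kp^3e^{-(1+o(1))\mathcal E/4}.$$
*If $m\ge p$, then $R^*=kp^3\exp\big(-\mathcal E/4+O(\sqrt{\mathcal E}+\Lambda)\big)$. In both cases the MLE attains this value for a suitable matrix.*

*Proof:* The lower bounds follow from Theorem 2, because $X\le1$. Matrices with entries $\pm1$ satisfying (12) exist when $m\ge C\delta^{-2}k\log(p/k)$ [16, Theorem 9.2]. In the first case, take such a matrix with $\delta\to0$ and $\delta\ge1/\mathcal E$. In the second, take orthogonal columns and $\delta=1/\mathcal E$. Since $kp\le e^{\mathcal E/8}$, the quantity $z$ is bounded in both cases, and Theorem 4 gives the upper bounds. ∎

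For these matrices, 6 dB of the gap in [1] comes from the lower bound and 3 dB from the upper bound. Our bounds can also meet for highly correlated columns.

**Example 1.** Let $k=1$, $\mathcal E\ge1$ and $\|\phi_j\|^2=m$. Suppose that $|\langle\phi_i,\phi_j\rangle|=m\rho_{|i-j|}$, with $\rho_t<1$ for $t\ge1$, as for shifts of one pulse. Put
$$S=\sum_{t=1}^{p-1}t^2e^{-(1-\rho_t)\mathcal E/4}.$$
Lemma 3 with $c=\max\{\rho_t,1/\mathcal E\}$ gives $R_{\rm ML}\le C\sqrt{\mathcal E}\,S$.

Conversely, some dyadic range $M\le p-t<2M$ contributes at least $S/\log_2(2p)$ to this sum. Apply Theorem 1 to the first $2M$ and last $2M$ positions, with independent random amplitudes $\pm\theta_{\min}$. Here $N\le4M$. Each $t$ in the range is the distance of at least $M$ pairs, and each such pair has $D^2=2(1-\rho_t)\mathcal E$ with probability at least $1/2$. Hence, when $S\le1$, every estimator has $R\ge Se^{-C\sqrt{\mathcal E}-C\Lambda}$.

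### B. Sufficient Conditions

For random matrices, the threshold can be reached without a small isometry constant.

**Theorem 5.** *Let $\Phi$ have i.i.d. $\mathcal N(0,1)$ entries, or be obtained from such a matrix by rescaling each column to norm $\sqrt m$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the MLE is reliable whenever*
$$m\ge\max\{(1+\varepsilon)m^*,\ C_\varepsilon(k+\log p)\}.$$

*Proof:* Take $\sigma=1$ and fix $\theta\in\mathcal C$. All bounds below are uniform in $\theta$. Choose $\eta\in(0,1/10)$ so that
$$\eta'=1-7\eta-(1+\varepsilon)^{-1}>0,$$
and take $C_\varepsilon\ge\eta^{-4}$. Let $\mathcal G$ be the event
$$\Phi_s^{\top}\Phi_s\succeq(1-\eta)mI,\qquad\|\xi\|^2\le(1+\eta)m,\qquad\|P_s\xi\|^2\le\eta^3m.$$
The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $\sqrt b+t$ of $\sqrt a$, except with probability at most $2e^{-t^2/2}$ [17, Theorem II.13]. Apply this with $t=\eta^2\sqrt m$ to $\Phi_s$, to $\xi$, and to the $k$ coordinates of $P_s\xi$ in an orthonormal basis. After column rescaling, the least singular value of $\Phi_s$ is at least $\sqrt m$ times the ratio of its original least and largest singular values.

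For both ensembles we obtain $\Pr(\mathcal G^c)\le6e^{-\eta^4m/2}$. The squared error never exceeds $kp^2$, so $\mathcal G^c$ contributes $o(1)$ when $C_\varepsilon$ is large.

Now fix $s'$ and condition on $(\Phi_s,\xi)$. Put $F=\|y-P_sy\|^2$ and $G=\|(P_s-P_T)y\|^2$. The subspace $\mathcal B$ is uniformly distributed among the $\ell$-dimensional subspaces of the range of $I-P_T$. Hence
$$\|y-P_{s'}y\|^2=(F+G)\beta,\qquad\beta\sim{\rm Beta}(n/2,\ell/2),\qquad n=m-k.$$
This law stochastically dominates ${\rm Beta}(n/2,\ell)$, so
$$\mathbb E\,\beta^{-(1-\eta)n/2}\le\prod_{i=0}^{\ell-1}\frac{n/2+i}{\eta n/2+i}\le\eta^{-\ell}.$$
The MLE can select $s'$ only if $\beta\le F/(F+G)$. On $\mathcal G$ we have $F\le(1+\eta)m$. Markov's inequality and concavity of the logarithm then give
$$\Pr(\hat s_{\rm ML}=s'\mid\Phi_s,\xi)\le\eta^{-\ell}(1+G/F)^{-(1-\eta)n/2}\le\eta^{-\ell}(1+G/m)^{-(1-3\eta)m/2}.\tag{13}$$

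Let $Z$ be the component of $\xi$ along $(I-P_T)x\in\mathcal A$. It is standard normal given $\Phi_s$. With $\nu^2=(1-\eta)m\ell\gamma$, we have on $\mathcal G$
$$G\ge(\nu+Z)_+^2,\qquad|Z|\le\eta^{3/2}\sqrt m.$$
We treat small and large $\ell$ separately.

1) *The case $\ell\gamma\le\eta$.* On $\mathcal G$ we have $(\nu+Z)_+^2\le2\eta m$, and $\log(1+t)\ge(1-\eta)t$ for $0\le t\le2\eta$. For $0<g\le1$,
$$\mathbb E\,e^{-g(\nu+Z)_+^2/2}\le e^{-g\nu^2/(2+2g)}+\Pr(Z<-\nu)\le2e^{-g\nu^2/4}.$$
Using this with $g=1-4\eta$ in (13) yields
$$\Pr(\hat s_{\rm ML}=s',\ \mathcal G)\le2\eta^{-\ell}e^{-(1-5\eta)\ell\mathcal E/4}.$$
By (11), these competitors contribute at most $2p^2ze^z$, where $z=\eta^{-1}kp\,e^{-(1-5\eta)\mathcal E/4}$. This tends to zero because $\mathcal E\ge4(1+\varepsilon)\log(kp^3)$ and $(1-5\eta)(1+\varepsilon)>1$.

2) *The case $\ell\gamma>\eta$.* On $\mathcal G$ we have $|Z|\le\eta\sqrt{m\ell\gamma}$, so $G\ge(1-4\eta)m\ell\gamma$. Thus (13) is at most $\eta^{-k}(1+\ell\gamma)^{-(1-7\eta)m/2}$. Moreover,
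$$\binom{p-k}\ell\le\Big(\frac{ep}\ell\Big)^\ell\le e^k\binom pk^{\ell/k}\le e^k(1+\ell\gamma)^{m/(2+2\varepsilon)}.$$
The last step uses the second term of (1) and $(1+k\gamma)^{\ell/k}\le1+\ell\gamma$. Since $\sum_\ell\binom k\ell\le2^k$, these competitors contribute at most
$$kp^2(2e/\eta)^k(1+\eta)^{-\eta'm/2}.$$
This tends to zero when $C_\varepsilon$ is large. ∎

When $\gamma$ is bounded below, Theorem 5 includes the sufficient condition of order $k\log(p/k)$ from [1]. The rescaled Gaussian ensemble satisfies (2), so Theorems 3 and 5 also give the following.

**Corollary 2.** *If $m^*/(k+\log p)\to\infty$, then $m^*$ is the sharp threshold for reliable $\ell_2$-norm support recovery, both for the standard Gaussian ensemble and for the best matrices satisfying (2).*

Table I evaluates the threshold in four regimes.

| Regime | Necessary in [1] | Sufficient in [1] | Threshold, up to $1+o(1)$ |
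|---|---|---|---|
| $k=\Theta(p)$, $\gamma=c/k$ | $\frac1ck\log p$ | none | $\frac{16}{c}k\log p$ |
| $k=\Theta(p^\alpha)$, $\gamma=c/k$ | $\frac1ck\log p$ | none | $\max\big\{\frac{12+4\alpha}{c},\frac{2(1-\alpha)}{\log(1+c)}\big\}k\log p$ |
| $\gamma=o(1/k)$ | $\frac1\gamma\log p$ | none | $\frac4\gamma\log(kp^3)$ |
| $k\to\infty$, $k=p^{o(1)}$, $\gamma=c$ | $\max\{k,\frac1c\log p\}$ | $O(k\log p)$ for large $c$ | $\frac{2k\log p}{\log k}$ |

*Table I. Number of measurements for reliable $\ell_2$-norm support recovery, to leading order. The constants $c>0$ and $0<\alpha<1$ are fixed.*

## VI. Conclusions

We proved a lower bound on the $\ell_2$ support error that holds for all estimators and all matrices with bounded column norms. The MLE attains its exponent, including the factor $kp^3$, on near-isometric matrices. This closes the 9 dB gap in the minimax sense and shows that Gaussian matrices need the fewest measurements when $m^*\gg k+\log p$.

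Three questions are not settled here: the exact threshold when $m^*=O(k+\log p)$, the optimal error when it is much larger than one, and matching bounds for each individual matrix.

## Appendix

### A. Proof of Lemma 1

Take $\sigma=1$, and assume that $\Gamma$ is nonempty. Let $S$ be the sum in the statement. Draw $(U,V)\in\Gamma$ with probabilities $L_{uv}e^{-(D_{uv}+2)^2/8}/S$, and set $Y=(x_U+x_V)/2+Z$. The triples $(U,V,Y)$ and $(V,U,Y)$ have the same law.

Let $\pi_{uv}(y)$ be the conditional probability that $V=v$, given that $U=u$, that $Y=y$, and that $V$ lies in the class of $v$. Then $\sum_v\pi_{uv}(y)\le Q$. By symmetry and the hypothesis,
$$-\mathbb E\log\pi_{VU}(Y)=-\mathbb E\log\pi_{UV}(Y)=H(V\mid U,Y,\text{class of }V)\le h.\tag{14}$$

Let $f_u$ be the density of $\mathcal N(x_u,I)$, and write $s_u=s(\theta_u)$. Pairing $(u,v)$ with $(v,u)$ and using $\|\hat s-s_u\|^2+\|\hat s-s_v\|^2\ge L_{uv}/2$, we obtain
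$$QN\max_u r(\theta_u,\Phi)\ge\sum_{(u,v)\in\Gamma}\int\|\hat s-s_u\|^2f_u\,\pi_{uv}\ge\frac14\sum_{(u,v)\in\Gamma}L_{uv}\int\min\{f_u,f_v\}\,\pi_{uv}\pi_{vu}.$$
At $y=(x_u+x_v)/2+Z$, the ratio of $\min\{f_u,f_v\}$ to the Gaussian density centered at the midpoint is
$$\exp\big(-D_{uv}^2/8-|\langle Z,x_u-x_v\rangle|/2\big).$$
The preceding lower bound therefore equals
$$\frac S4\,\mathbb E\Big[\exp\Big(\frac{D_{UV}+1-|\langle Z,x_U-x_V\rangle|}2\Big)\pi_{UV}(Y)\,\pi_{VU}(Y)\Big].$$
Since $\mathbb E|\langle Z,x_u-x_v\rangle|\le D_{uv}$, Jensen's inequality and (14) show that this is at least $Se^{-2h}/4$. ∎

### B. Proof of Lemma 2

Let $A=(I,J)$ have any distribution on the index set. We compare the given points with a tree of orthogonal signals.

Put $B=\lceil e^\Lambda\rceil$, and let $n$ be the least integer with $B^n>p$. Then $\log B\le C\Lambda$ and $n\le C\sqrt\Lambda$. For an integer $j$, write $j_l=\lfloor j/B^l\rfloor$. Revealing the parities of $I_l$ and $J_l$ for $0\le l<n$ lowers the conditional entropy by at most $2n\log2\le C\Lambda$. We may therefore assume that all indices share these parities.

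If $j_l\ne j'_l$, these two integers now differ by at least two, so $|j-j'|>B^l$. This can happen for at most $1+\log_+|j-j'|/\log B$ levels. Let $\alpha^2=2\log B$. Using orthonormal vectors $e_{l,c},e'_{l,c}$ with $0\le l<n$ and $0\le c\le p$, define
$$t_{ij}=\alpha\sum_{l=0}^{n-1}(e_{l,i_l}+e'_{l,j_l}).$$
Each differing level of either index contributes $4\log B$ to a squared distance. Hence, for any two indices $a,a'$,
$$\|t_a-t_{a'}\|^2\le\|z_a-z_{a'}\|^2+b+8\log B.\tag{15}$$

With independent standard Gaussian vectors $Z,Z'$, let
$$F(\lambda,\mu)=H\big(A\mid\sqrt\lambda\,z_A+Z,\ \sqrt\mu\,t_A+Z'\big).$$
The identity of [14] states that, for a square-integrable random vector $\zeta$, the derivative of $I(\zeta;\sqrt\lambda\,\zeta+Z)$ in $\lambda$ is half the minimum mean squared error in estimating $\zeta$. Apply it to each observation conditionally on the other. If $A'$ is a conditionally independent copy of $A$ given both observations, then
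$$\partial_\lambda F=-\tfrac14\mathbb E\|z_A-z_{A'}\|^2,\qquad\partial_\mu F=-\tfrac14\mathbb E\|t_A-t_{A'}\|^2.$$
These derivatives are continuous because the index set is finite. Integrating along $\lambda+\mu=1$ and using (15),
$$F(1,0)\le F(0,1)+b/4+2\log B.\tag{16}$$

To bound $F(0,1)$, apply the chain rule level by level, starting from $I_n=J_n=0$. Given $J_{l+1}$, there are at most $B$ candidates $c$ for $J_l$. The corresponding observed coordinates are $Y_c=\alpha\mathbf 1\{c=J_l\}+Z'_c$. The conditional entropy of $J_l$ is at most the expected logarithmic loss of the distribution proportional to $e^{\alpha Y_c}$. This loss is
$$\mathbb E\log\Big(1+\sum_{c\ne J_l}e^{\alpha(Z'_c-Z'_{J_l})-\alpha^2}\Big)\le\mathbb E\log\big(1+e^{-\alpha Z'_{J_l}}\big)\le\log2+\alpha.$$
The first inequality is Jensen's inequality in the coordinates $c\ne J_l$, together with $Be^{-\alpha^2/2}=1$. The same bound holds for $I_l$. Thus $F(0,1)\le2n(\log2+\alpha)\le C\Lambda$, and (16) completes the proof. ∎

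### C. Proof of Lemma 3

Take $\sigma=1$, and put $\Pi=P_s-P_{s'}$ and $\mu=1/(1+c)$. The MLE can select $s'$ only if $y^{\top}\Pi y\le0$. Since $I+\mu\Pi$ is positive definite, a Gaussian integral gives
$$\Pr(\hat s_{\rm ML}=s')\le\mathbb E\,e^{-\mu y^{\top}\Pi y/2}=\det(I+\mu\Pi)^{-1/2}\exp\big(-\tfrac12x^{\top}\mu\Pi(I+\mu\Pi)^{-1}x\big).\tag{17}$$

Let $a_i\in\mathcal A$ and $b_i\in\mathcal B$, for $1\le i\le\ell$, be the principal vectors of the two subspaces, with principal angles $\varphi_i$. The planes spanned by the pairs $a_i,b_i$ are mutually orthogonal, and $\cos\varphi_i\le c$. On the $i$-th plane, $\Pi=a_ia_i^{\top}-b_ib_i^{\top}$ has eigenvalues $\pm\sin\varphi_i$. On the orthogonal complement of these planes, $\Pi$ vanishes. Hence
$$\det(I+\mu\Pi)=\prod_i(1-\mu^2\sin^2\varphi_i)\ge(1-\mu^2)^\ell\ge(3c/4)^\ell.$$

Write $x=P_Tx+\sum_i\lambda_ia_i$, so that $\|x-P_{s'}x\|^2=\sum_i\lambda_i^2\sin^2\varphi_i$. On the $i$-th plane we have $\Pi^2=\sin^2\varphi_i\,I$ and $a_i^{\top}\Pi a_i=\sin^2\varphi_i$. Therefore
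$$x^{\top}\mu\Pi(I+\mu\Pi)^{-1}x=\sum_i\frac{\mu(1-\mu)\lambda_i^2\sin^2\varphi_i}{1-\mu^2\sin^2\varphi_i}\ge\frac{\mu(1-\mu)\|x-P_{s'}x\|^2}{1-\mu^2(1-c^2)}=\frac{\|x-P_{s'}x\|^2}{2(1+c)}.$$
Substituting both bounds in (17) proves the lemma. ∎
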